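# Limiting behavior of weighted central paths in moment relaxations of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study central paths of the moment–sum-of-squares relaxations of a strictly feasible moment problem when the duality gap $t$ is fixed and the order of the relaxation tends to infinity. The underlying set $K\subset\mathbb R^n$ is assumed to be the closure of its interior, with a description that implies a ball constraint in degree two. We treat the ordinary central path and the Cholesky weighted paths whose weights are a positive nonincreasing Lipschitz function of the relative degree. Along a set of orders of density one, the centrality condition turns into $s\,\nu=t\,\lambda_K$. Here $\nu$ is the primal measure, $s$ is the dual slack polynomial, and $\lambda_K$ is the equilibrium measure of pluripotential theory. Along the same orders, the analytic centers of the normalized pseudo-moment sets converge to $\lambda_K$. For the minimization of a polynomial with a unique, interior and nondegenerate minimizer, the limit path depends sharply on the dimension. If $n\ge3$, it is a line segment below a critical gap $t_c>0$, and there its lower bound equals the global minimum. If $n=2$, it is not analytic at $t=0$.

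**Key words:** Semidefinite programming, weighted central path, moment relaxations, equilibrium measure, analyticity.

**AMS subject classification:** 90C51, 90C22, 90C23, 32U20

## 1 Introduction

Let $P_k$ be the space of real polynomials of degree at most $k$ in $x=(x_1,\dots,x_n)$, and let $N_k=\dim P_k$. Monomials are listed in graded lexicographic order. A polynomial is $\alpha$-monic if it equals $x^\alpha$ plus a combination of earlier monomials. For symmetric matrices we use the usual symbols $\succeq$, $\succ$ and $\mathbf X\bullet\mathbf S=\operatorname{tr}(\mathbf{XS})$. The lower Cholesky factor of $\mathbf X\succ0$ is written $\mathbf L_{\mathbf X}$.

Fix nonzero polynomials $g_1,\dots,g_J$, and put $g_0=1$,
$$K=\{x\in\mathbb R^n:\ g_j(x)\ge0 \text{ for all } j\},\qquad \|p\|_K=\sup_K|p|,\qquad d_j=d-\lceil \tfrac12\deg g_j\rceil .$$
For a linear functional $\varphi$ on $P_{2d}$, let $\mathbf X(\varphi)$ be the block diagonal matrix with blocks
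$$\big[\varphi(g_jx^{\alpha+\beta})\big]_{|\alpha|,|\beta|\le d_j},\qquad j=0,\dots,J,$$
where blocks with $d_j<0$ are omitted. The adjoint map is $\mathbf X^*(\mathbf S)=\sum_jg_j\sum_{\alpha,\beta}S^j_{\alpha\beta}x^{\alpha+\beta}$, and $Q_d=\{\mathbf X^*(\mathbf S):\mathbf S\succeq0\}$ is the cone of sum-of-squares certificates of order $d$.

Given polynomials $f,a_1,\dots,a_m$ and $b\in\mathbb R^m$, consider the following problem over nonnegative measures on $K$:
$$\text{minimize }\int f\,d\nu\quad\text{subject to }\int a_i\,d\nu=b_i,\quad i=1,\dots,m. \tag{M}$$
For $m=1$ and $a_1=b_1=1$ this is the global minimization of $f$ over $K$. The relaxation of order $d$ (see [14]) is the pair of semidefinite programs
$$\text{minimize }\varphi(f)\quad\text{subject to }\varphi(a_i)=b_i\ \ (i=1,\dots,m),\quad \mathbf X(\varphi)\succeq0, \tag{P}$$
$$\text{maximize }b^Ty\quad\text{subject to }f-\sum_iy_ia_i=\mathbf X^*(\mathbf S),\quad\mathbf S\succeq0. \tag{D}$$

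Let $\omega:[0,1]\to(0,\infty)$ be nonincreasing and Lipschitz. Let $\mathbf W_d$ be the diagonal matrix with entry $\omega(|\alpha|/d)$ in position $(j,\alpha)$, and let $w_d=\operatorname{tr}\mathbf W_d$. The Cholesky weighted central path is given by
$$\varphi(a_i)=b_i\ \ (i=1,\dots,m),\qquad \mathbf X=\mathbf X(\varphi)\succ0, \tag{1}$$
$$f-\sum_iy_ia_i=\mathbf X^*(\mathbf S),\qquad\mathbf S\succ0, \tag{2}$$
$$\mathbf L_{\mathbf X}^T\mathbf S\mathbf L_{\mathbf X}=\mu\mathbf W_d. \tag{3}$$
We parametrize it by the duality gap $t=\mathbf X\bullet\mathbf S=\mu w_d$. The choice $\omega\equiv1$ gives the ordinary central path.

For a single semidefinite program, much is known about such paths as $\mu\to0$. Under strict complementarity, Halická [12] proved analyticity of the central path at $\mu=0$, and Chua [9] did so for Cholesky paths with diagonal weights. Under the same assumption, Trnovská and Halická [24], following Lu and Monteiro [17], determined which admissible weights give square root and Cholesky paths that are analytic in $\mu$. Without strict complementarity, reparametrizations that restore analyticity are studied in [1, 18].

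In polynomial optimization a single program is only one term of a sequence. One would like to know which curve the interior-point methods are following as the order grows. Problem (M) does not suggest an answer, because each probability measure $\lambda$ on $K$ gives its own integral barrier $-\int\log s\,d\lambda$.

The closest earlier results concern analytic centers. Nesterov [19] showed that interior points of a sum-of-squares cone have Gram matrices that are inverses of pseudo-moment matrices. Lasserre [15] interpreted the optimality condition of the analytic center as a generalized Pell equation and related it to the equilibrium measure $\lambda_K$. Lasserre and Xu [16] showed that, for suitable descriptions of the ball, the cube and the simplex, the center of every order is given by $\lambda_K$. If the determinant is maximized over genuine probability measures, the maximizers converge to $\lambda_K$ [4, 5]. Relaxations of that problem with a determinant of fixed size appear in [10]. On the central path, however, the determinant has the same order as the relaxation, and $\varphi$ need not come from a measure. To our knowledge, the limit has not been identified for general $K$, even for the analytic center.

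We prove that, under Assumptions 2.1–2.3 below, there is a set $\mathcal D$ of orders, of natural density one, along which (1)–(3) passes to the limit system
$$\int a_i\,d\nu=b_i\ \ (i=1,\dots,m),\qquad s=f-\sum_iy_ia_i\ge0\text{ on }K,\qquad s\,\nu=t\,\lambda_K \tag{4}$$
(Theorem 4.2). The set $\mathcal D$ depends only on the $g_j$ and on $\omega$. The system (4) depends neither on $\omega$ nor on the description of $K$. Behind this result is the convergence, along $\mathcal D$, of the normalized barrier of $Q_d$ to $-\int\log s\,d\lambda_K$ for every polynomial $s$ positive on $K$ (Theorem 4.1). We give a condition under which no order has to be excluded, but we do not prove this in general.

System (4) is the optimality condition of a Burg entropy problem. Solutions of such problems are known to have singular parts in some cases, with a threshold at dimension three [6, 22]. Here this phenomenon governs the analytic behavior of the limit path (Proposition 4.1).

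The proof has two phases. In Phase I (Section 3) we work at a single high order. We show that the Cholesky pivots of a pseudo-moment matrix cannot grow substantially faster than those of a measure, and that nearly maximal pivots force equidistribution with respect to $\lambda_K$. For a measure one could then conclude by varying its density. A functional $\varphi$ loses order when it is multiplied by a density. In Phase II (Section 4) we therefore compare neighboring orders and show that the resulting losses telescope.

## 2 Preliminaries

The following assumptions are in force from now on. The third concerns only statements about (M).

**Assumption 2.1** *$R^2-|x|^2\in Q_1$ for some $R\ge1$.*

**Assumption 2.2** *$K$ is nonempty and is the closure of its interior.*

**Assumption 2.3** *The $a_i$ are linearly independent, $a_1=b_1=1$, and (M) has a feasible measure $\nu^0$ whose support has nonempty interior.*

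For compact $K$, Assumption 2.1 can be met by adding a redundant ball constraint. Assumption 2.3 is automatic for the minimization of $f$ over $K$. Orders $d$ are always taken large enough for the data to lie in $P_{2d}$.

We have $p^2Q_k\subset Q_{k+l}$ for $p\in P_l$. Assumption 2.1 therefore gives $R^{2|\alpha|}-x^{2\alpha}\in Q_{|\alpha|}$ by induction. Applying the identity $2\pm2uv=(u\pm v)^2+(1-u^2)+(1-v^2)$ to scaled monomials, we get
$$R^{|\gamma|}\pm x^\gamma\in Q_k\qquad(|\gamma|\le2k). \tag{5}$$
In particular $1\in\operatorname{int}Q_d$. By Putinar's theorem [21], every polynomial that is positive on $K$ belongs to $Q_d$, and hence to $\operatorname{int}Q_d$, for all large $d$.

Let $\mathcal F_d=\{\varphi:\mathbf X(\varphi)\succ0\}$. This cone contains integration against Lebesgue measure on $K$, and its elements are nonnegative on $Q_d$. The squared diagonal entries of $\mathbf L_{\mathbf X(\varphi)}$, which we call pivots, are
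$$h_{j,\alpha}(\varphi)=\min\{\varphi(g_jp^2):\ p\text{ is }\alpha\text{-monic}\}. \tag{6}$$
Let $\mathbf X_{j,k}(\varphi)$ be the leading submatrix of block $j$ formed by the degrees at most $k$. Following Chua [8], we use the barrier
$$F_d(\varphi)=-\sum_{j,\alpha}\omega(|\alpha|/d)\log h_{j,\alpha}(\varphi)=-\sum_{j}\sum_{k\le d_j}v_{j,k}\log\det\mathbf X_{j,k}(\varphi). \tag{7}$$
The second form comes from summation by parts. Its coefficients depend on $d$ and satisfy
$$v_{j,k}\ge0,\qquad v_{j,d_j}>0,\qquad\sum_kv_{j,k}=\omega(0),\qquad\sum_{j,k}v_{j,k}N_k=w_d. \tag{8}$$
A Riemann sum shows that $w_d/d^n$ has a positive limit.

For $s\in\operatorname{int}Q_d$ put
$$\beta_d(s)=\inf_{\varphi\in\mathcal F_d}\{F_d(\varphi)+w_d\log\varphi(s)\},\qquad\psi_d(s)=\frac{\beta_d(s)-\beta_d(1)}{w_d}. \tag{9}$$
The expression in braces is invariant under scaling of $\varphi$. Up to an additive constant, $-w_d\psi_d$ is the barrier of $Q_d$ conjugate to $F_d$.

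**Proposition 2.1** *(a) The infimum in (9) is attained at a unique $\varphi_{d,s}$ with $\varphi_{d,s}(s)=1$, and*
$$\psi_d(u)-\psi_d(s)\le\log\varphi_{d,s}(u)\qquad(s,u\in\operatorname{int}Q_d). \tag{10}$$
*(b) For every $t>0$ the system (1)–(3) has a unique solution $(\varphi_d(t),y_d(t),\mathbf S_d(t))$. Its slack $s=\mathbf X^*(\mathbf S_d(t))$ lies in $\operatorname{int}Q_d$, and $\varphi_d(t)=t\,\varphi_{d,s}$.*

*Proof.* By (7) and (8), $F_d$ is strictly convex and tends to $+\infty$ at the boundary points of $\mathcal F_d$. By (5), the sections of $\mathcal F_d$ defined by $\varphi(s)=1$ and by (1) are bounded. Both are nonempty. Hence $F_d$ has a unique minimizer on the first, and $\varphi(f)+\mu F_d(\varphi)$ has one on the second. Using $\varphi_{d,s}$ as a trial point for $\beta_d(u)$ gives (10).

The differential of $\log h_{j,\alpha}$ is the corresponding diagonal entry of $\mathbf L_{\mathbf X}^{-1}(d\mathbf X)\mathbf L_{\mathbf X}^{-T}$. Thus
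$$-\nabla F_d(\varphi)=\mathbf X^*(\mathbf L_{\mathbf X}^{-T}\mathbf W_d\mathbf L_{\mathbf X}^{-1}),$$
and (1)–(3) are the optimality conditions of the second minimization. The slack is interior because $\mathbf X^*$ is surjective and $\mathbf S\succ0$. Finally, $\varphi_{d,s}$ is the unique solution of $-\nabla F_d(\varphi)=w_ds$. Since $\nabla F_d$ is homogeneous of degree $-1$, the functional $\varphi_d(t)/t$ solves this equation. ■

The functional $\varphi_{d,1}$ is the weighted analytic center of $\{\varphi:\varphi(1)=1,\ \mathbf X(\varphi)\succeq0\}$.

We next collect the results we need from pluripotential theory. The extremal function of $K$ on $\mathbb C^n$ is the supremum of $(\deg p)^{-1}\log|p(z)|$ over nonconstant complex polynomials with $\|p\|_K\le1$. The equilibrium measure $\lambda_K$ is its complex Monge–Ampère measure, normalized to mass one [13]. For $K=[-1,1]$ it is the arcsine law. Define
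$$\tau_\alpha=\min\{\|p\|_K:\ p\text{ is }\alpha\text{-monic}\}$$
and, for a real polynomial $q$,
$$V_k(q)=\max_{z_1,\dots,z_{N_k}\in K}\big|\det[z_i^\alpha]_{i,\,|\alpha|\le k}\big|\,\prod_ie^{-kq(z_i)} .$$

**Proposition 2.2** *Let $K\subset\mathbb R^n$ be a nonempty compact semialgebraic set that is the closure of its interior.*

*(a) For each $\varepsilon>0$ there is $\eta>0$ such that $|p(z)|\le e^{\varepsilon k}\|p\|_K$ for all $k$, all complex polynomials $p$ of degree at most $k$, and all $z\in\mathbb C^n$ with $\operatorname{dist}(z,K)\le\eta$.*

*(b) There is $c\in\mathbb R$ such that $\sum_{|\alpha|=k}\log\tau_\alpha^2=ck^n+o(k^n)$.*

*(c) The finite limit $\mathcal E(q)=\lim_k(kN_k)^{-1}\log V_k(q)$ exists, and $\xi\mapsto\mathcal E(\xi q)$ has derivative $-\int q\,d\lambda_K$ at $\xi=0$.*

*(d) The measure $\lambda_K$ is carried by $K$ and vanishes on the zero set of each nonzero polynomial. On each compact subset of the interior of $K$ it lies between two positive multiples of Lebesgue measure.*

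*Proof.* Part (a) follows from the continuity of the extremal function, proved for these sets in [20]. Part (b) is Zaharjuta's theorem on the geometric means of Chebyshev constants [25]. Part (c) is the existence and differentiability of the weighted transfinite diameter, due to Berman and Boucksom [3]. For (d), see [13] and [2]. ■

Column operations replace the monomials in $V_k(0)$ by polynomials attaining $\tau_\alpha$. Hence $V_k(0)\le N_k!\prod_{|\alpha|\le k}\tau_\alpha$, and therefore
$$2\log V_k(0)\le\sum_{l\le k}cl^n+o(k^{n+1}). \tag{11}$$

## 3 Phase I: Cholesky factors at a single order

### 3.1 Growth of pseudo-moments

A probability measure on $K$ satisfies $\int p^2\,d\nu\le\|p\|_K^2$. We show that pseudo-moments satisfy this inequality up to an arbitrarily slow exponential factor, even when $\deg p$ is within a constant of the order. Related comparisons between graded norms and supremum norms are studied by Finski [11].

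**Proposition 3.1** *For every $\varepsilon>0$ there are $C>0$ and an integer $\kappa\ge1$ such that, for all $d$,*
$$\varphi(p^2)\le Ce^{2\varepsilon k}\|p\|_K^2\,\varphi(1)\qquad(\varphi\in\mathcal F_d,\ p\in P_k,\ k\le d-\kappa).$$

*Proof.* *Step 1: a polynomial hull.* Let $\Sigma=\{\zeta(1,x):|\zeta|=1,\ x\in K\}\subset\mathbb C^{n+1}$. A form $G$ of degree $k$ satisfies $\|G\|_\Sigma=\|G(1,\cdot)\|_K$ and $G(z)=z_0^kG(1,z_1/z_0,\dots,z_n/z_0)$ for $z_0\neq0$. By Proposition 2.2(a), there is $\eta>0$ such that
$$|G(z)|\le e^{\varepsilon\deg G}\|G\|_\Sigma\quad\text{for all forms }G \tag{12}$$
whenever $\operatorname{dist}(z,\Sigma)<\eta$.

Let $\hat\Sigma$ be the set of $z$ such that $|G(z)|\le\|G\|_\Sigma$ for all forms $G$. By Cauchy's formula, the homogeneous components of any polynomial $H$ are bounded on $\Sigma$ by $\|H\|_\Sigma$. So $|H|\le(1+\deg H)\|H\|_\Sigma$ on $\hat\Sigma$. Applying this to the powers of $H$ gives $|H|\le\|H\|_\Sigma$ on $\hat\Sigma$. Taking $H=G(\cdot+z')$ with $|z'|<\eta$, we find that (12) holds on the open set
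$$U=\{z:\operatorname{dist}(z,\hat\Sigma)<\eta\}.$$

For each $z\notin U$ some form satisfies $\|G\|_\Sigma<1<|G(z)|$. By compactness there are finitely many forms $G_l$ with $\|G_l\|_\Sigma<1$ and
$$\{z:\ |z_i|\le R\text{ for all }i,\ \ |G_l(z)|\le1\text{ for all }l\}\subset U. \tag{13}$$
By Putinar's theorem we can choose $\kappa\ge1$ such that the real polynomials $1-|G_l(1,x)|^2$ all belong to $Q_\kappa$.

*Step 2: commuting operators.* For $d\ge\kappa$ and $\varphi\in\mathcal F_d$, form the orthogonal sum
$$\mathcal H=\bigoplus_{k=0}^{d-\kappa}P_k\otimes\mathbb C,$$
where each summand has the norm $\varphi(|p|^2)^{1/2}$. Put $x_0=1$. For $i=0,\dots,n$, let $Z_i$ send $p$ in summand $k$ to $x_ip$ in summand $k+1$, and let it annihilate the last summand.

These operators commute. For a form $G$, the operator $G(Z)$ multiplies by $G(1,x)$ and raises the index by $\deg G$, giving zero beyond the last summand. If $\deg p\le d-\kappa$, then $(R^2-x_i^2)|p|^2$ and $(1-|G_l(1,x)|^2)|p|^2$ belong to $Q_d$. Hence
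$$\|Z_i\|\le R,\qquad\|G_l(Z)\|\le1. \tag{14}$$

*Step 3: functional calculus.* On $\mathbb C[z_0,\dots,z_n]$ define $\|H\|_*=\sup_{d,\varphi}\|H(Z)\|$. By (14) this is a finite submultiplicative seminorm with $\|1\|_*=1$. Dividing by its null ideal and completing, we obtain a commutative unital Banach algebra $\mathcal B$. Characters have norm one, so (13) and (14) show that the joint spectrum of $(z_0,\dots,z_n)$ in $\mathcal B$ lies in $U$.

The holomorphic functional calculus [7] now provides a continuous unital homomorphism from the holomorphic functions on $U$ to $\mathcal B$ that sends each coordinate to its class. Its continuity gives $\|H\|_*\le C_0\sup_U|H|$ for all polynomials $H$.

Take for $H$ the homogenization of $p$ in degree $k$, and apply $H(Z)$ to the vector $1$ in summand $0$. By (12),
$$\varphi(p^2)^{1/2}\le C_0e^{\varepsilon k}\|p\|_K\,\varphi(1)^{1/2}.\qquad■$$

### 3.2 Normalization of the Cholesky pivots

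With $c$ from Proposition 2.2(b), define the defect of block $j$ in degree $k$ by
$$\delta_{j,k}(\varphi)=ck^n-\sum_{|\alpha|=k}\log h_{j,\alpha}(\varphi).$$

**Lemma 3.1** *There is a sequence $\varepsilon_d\to0$ with the following properties.*

*(a) If $\varphi\in\mathcal F_d$ and $\varphi(1)=1$, then $\delta_{j,k}(\varphi)\ge-\varepsilon_dd^n$ for all $j$ and $k\le d_j$.*

*(b) There is a probability measure $\nu_d$ on $K$, belonging to $\mathcal F_d$, such that $\delta_{j,k}(\nu_d)\le\varepsilon_dd^n$ for all $j$ and $k\le d_j$.*

*Proof.* Each degree $k\le d$ contains at most $(d+1)^{n-1}$ exponents.

(a) Fix $\varepsilon>0$. For $|\alpha|\le d-\kappa$, Proposition 3.1 and (6) give $h_{0,\alpha}\le Ce^{2\varepsilon d}\tau_\alpha^2$. Therefore
$$\delta_{0,k}\ge-(2\varepsilon+o(1))d^n$$
uniformly in $\varphi$ and in $k\le d-\kappa$.

Consider the last $\kappa$ degrees. If $\alpha_1>0$, multiplication by $x_1$ in (6) gives $h_{0,\alpha}\le R^2h_{0,\alpha-e_1}$. Each of these degrees has $O(d^{n-2})$ other exponents, and none if $n=1$. For them $h_{0,\alpha}\le R^{2d}$ by (5). Thus $\delta_{0,k}\ge\delta_{0,k-1}-O(d^{n-1})$, and the estimate extends to all $k\le d$.

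By (5), there are constants $C_j>0$ with $C_j-g_j\in Q_{d-d_j}$. Hence $h_{j,\alpha}\le C_jh_{0,\alpha}$, and the estimate holds for every block. Since $\varepsilon$ was arbitrary, (a) follows.

(b) Put $g=g_1\cdots g_J$. Choose $z_1,\dots,z_{N_d}\in K$ maximizing $|\det[z_i^\alpha]|\prod_ig(z_i)$, and let $\nu_d$ be the uniform measure on these points. The maximum is positive by Assumption 2.2. By maximality, the Lagrange polynomials $\ell_i\in P_d$ satisfy $g|\ell_i|\le g(z_i)$ on $K$. On $K$, the polynomial $g^2$ is at most a constant times $g_j$. Hence, for $p\in P_d$ and each $j$,
$$\|gp\|_K^2\le\Big(\sum_ig(z_i)|p(z_i)|\Big)^2\le C'N_d^2\int g_jp^2\,d\nu_d. \tag{15}$$

We now remove the factor $g$ on the left. Let $r=\deg g$, and choose a real unit vector $v$ at which the leading form $\hat g$ of $g$ is nonzero. Take $\varepsilon,\eta$ as in Proposition 2.2(a). For $x\in K$, the polynomial $\zeta\mapsto\zeta^rg(x+\eta v/\zeta)$ equals $\eta^r\hat g(v)$ at $0$ and has modulus $|g(x+\eta\zeta v)|$ on the unit circle. The maximum principle gives
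$$\eta^r|\hat g(v)|\,|p(x)|\le\max_{|\zeta|=1}|(gp)(x+\eta\zeta v)|\le e^{\varepsilon(d+r)}\|gp\|_K .$$
Together with (15), this yields $\int g_jp^2d\nu_d\ge e^{-o(d)}\|p\|_K^2$ uniformly on $P_d$. So $\nu_d\in\mathcal F_d$ and $h_{j,\alpha}(\nu_d)\ge e^{-o(d)}\tau_\alpha^2$. Proposition 2.2(b) completes the proof. ■

From now on we add a constant, depending on $d$, to $F_d$ and $\beta_d$, so that
$$F_d(\varphi)=\sum_j\sum_{k\le d_j}\omega(k/d)\,\delta_{j,k}(\varphi). \tag{16}$$
This changes neither $\psi_d$ nor any minimizer. We call a sequence $\varphi_d\in\mathcal F_d$ *regular* if
$$\varphi_d(1)=1,\qquad\sum_j\sum_{k\le d_j}|\delta_{j,k}(\varphi_d)|=o(d^{n+1}).$$

**Lemma 3.2** *If $s$ is a polynomial positive on $K$, then $\varphi_d=\varphi_{d,s}/\varphi_{d,s}(1)$ is regular and $\log\varphi_d(s)$ is bounded. Moreover, $\beta_d(1)=o(d^{n+1})$.*

*Proof.* Choose constants with $0<s_-<s<s_+$ on $K$. For large $d$, Putinar's theorem gives $s_-\le\varphi(s)\le s_+$ for all $\varphi\in\mathcal F_d$ with $\varphi(1)=1$. Comparing with $\nu_d$ in (9), we get
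$$F_d(\varphi_d)\le F_d(\nu_d)+w_d\log(s_+/s_-)\le o(d^{n+1}).$$
By Lemma 3.1(a), the negative parts of the defects sum to $o(d^{n+1})$. The weights in (16) lie in $[\omega(1),\omega(0)]$, so the positive parts also sum to $o(d^{n+1})$. The last assertion is the case $s=1$. ■

### 3.3 Equidistribution

Let $(\varphi_d)$ be regular, and give $P_d$ the inner product $\langle p,p'\rangle=\varphi_d(pp')$. For a polynomial $q$ and $2k+\deg q\le2d$, let $T_k(q)$ be the self-adjoint operator on $P_k$ defined by
$$\langle T_k(q)p,p'\rangle=\varphi_d(qpp').$$
For $q=\sum q_\gamma x^\gamma$ put $M(q)=\sum|q_\gamma|R^{|\gamma|}$. By (5) and the definition,
$$\|T_k(q)\|\le M(q),\qquad\|q\|_K\le M(q),\qquad T_k(q)p=qp\ \text{ if }\deg p+\deg q\le k. \tag{17}$$

Part (a) of the next proposition adapts the convexity argument of [4] to pseudo-moments. The passage from (a) to (b) is the classical finite rank argument for Szegő limits; compare [23].

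**Proposition 3.2** *Let $(\varphi_d)$ be regular, $0<\theta<1$ and $k=\lfloor\theta d\rfloor$. As $d\to\infty$:*

*(a) $N_k^{-1}\operatorname{tr}T_k(q)\to\int q\,d\lambda_K$ for every polynomial $q$;*

*(b) $N_k^{-1}\log\det T_k(u)\to\int\log u\,d\lambda_K$ for every polynomial $u$ positive on $K$.*

*Proof.* (a) We may assume $a=\deg q\ge1$. Put
$$k'=\lfloor(1+\theta)d/2\rfloor,\qquad l=\lfloor(k'-k)/a\rfloor,\qquad T=T_{k'}(q).$$
For real $\xi$ define
$$\Gamma(\xi)=\log\det\big[\langle e^{-\xi kT}x^\alpha,e^{-\xi kT}x^\beta\rangle\big]_{|\alpha|,|\beta|\le k}.$$
By the Cauchy–Binet formula in an eigenbasis of $T$, the determinant is a nonnegative combination of exponentials in $\xi$. Hence $\Gamma$ is convex. Differentiation, regularity and (11) give
$$\Gamma'(0)=-2k\operatorname{tr}T_k(q),\qquad\Gamma(0)=\log\det\mathbf X_{0,k}(\varphi_d)\ge2\log V_k(0)-o(d^{n+1}). \tag{18}$$

Let $E$ be the Taylor polynomial of degree $l$ of the exponential function. For real $|z|\le(l+1)/10$,
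$$|e^{-z}E(z)-1|\le e^{2|z|}\frac{|z|^{l+1}}{(l+1)!}\le\big(e^{1.2}/10\big)^{l+1}\le\tfrac12 .$$
Fix $\xi$ with $|\xi|\le(1-\theta)/(30aM(q))$. For large $d$, this estimate applies on the spectrum of $-\xi kT$ and on the range of $-\xi kq$ over $K$.

Let $p\in P_k$. By (17), $E(-\xi kT)p$ is the polynomial $E(-\xi kq)p$, whose degree is at most $k'$. Since $d-k'\to\infty$, Proposition 3.1 applies with every $\varepsilon>0$ once $d$ is large. Uniformly in $p$, we obtain
$$\|e^{-\xi kT}p\|\le2\|E(-\xi kq)p\|\le e^{o(d)}\|e^{-\xi kq}p\|_K. \tag{19}$$

Choose points $z_i$ attaining $V_k(\xi q)$. Their Lagrange polynomials satisfy $\|e^{-\xi kq}\ell_i\|_K\le e^{-\xi kq(z_i)}$. Passing from the Lagrange basis to the monomials multiplies a Gram determinant by $\det[z_i^\alpha]^2$. Hadamard's inequality and (19) therefore give
$$\Gamma(\xi)\le2\log V_k(\xi q)+o(d^{n+1}).$$
Combine this with (18) and $\xi\Gamma'(0)\le\Gamma(\xi)-\Gamma(0)$, and divide by $2kN_k$. We get
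$$\limsup_{d\to\infty}\big(-\xi N_k^{-1}\operatorname{tr}T_k(q)\big)\le\mathcal E(\xi q)-\mathcal E(0).$$
Divide by $|\xi|$ and let $\xi\to0$ from both sides. Proposition 2.2(c) yields (a).

(b) Fix an integer $i\ge1$. By (17), the uniformly bounded operators $T_k(u)^i$ and $T_k(u^i)$ agree on $P_{k-i\deg u}$, which has codimension $o(N_k)$. Part (a) then gives
$$N_k^{-1}\operatorname{tr}T_k(u)^i\to\int u^i\,d\lambda_K.$$
By Putinar's theorem, a fixed compact interval in $(0,\infty)$ contains $u(K)$ and, for large $d$, the spectrum of $T_k(u)$. Uniform polynomial approximation of the logarithm on this interval proves (b). ■

## 4 Phase II: comparison of neighboring orders

### 4.1 Multiplication by a density

Fix an integer $r\ge0$ and a polynomial $\rho=\rho_0+\sigma^2$, where $\rho_0>0$ is a constant and $\sigma\in P_r$. For $\varphi\in\mathcal F_d$, define $\varphi^\rho(p)=\varphi(\rho p)$ on $P_{2(d-r)}$. Then
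$$\mathbf X_{j,k}(\varphi^\rho)\succeq\rho_0\mathbf X_{j,k}(\varphi)\qquad(k\le d_j-r),$$
so $\varphi^\rho\in\mathcal F_{d-r}$.

**Lemma 4.1** *If $(\varphi_d)$ is regular, then*
$$F_{d-r}(\varphi_d^\rho)\le F_d(\varphi_d)-w_d\int\log\rho\,d\lambda_K+o(d^n).$$

*Proof.* Since $w_{d-r}=w_d+o(d^n)$, we may scale $\rho$ so that $\rho_0=1$. Put
$$A_{j,k}=\log\det\mathbf X_{j,k}(\varphi_d^\rho)-\log\det\mathbf X_{j,k}(\varphi_d).$$
By (6), multiplication by $\rho$ decreases no pivot. So $A_{j,k}$ is nonnegative and nondecreasing in $k$.

Let $k=\lfloor\theta d\rfloor$ with $0<\theta<1$. If $\mathbf Y'\succeq\mathbf Y\succ0$, differentiation shows that $\log\det(\mathbf Y'+\eta\mathbf I)-\log\det(\mathbf Y+\eta\mathbf I)$ is nonincreasing in $\eta\ge0$. Hence, for $\eta>0$,
$$A_{j,k}=\log\frac{\det T_k(g_j\rho)}{\det T_k(g_j)}\ge\log\frac{\det T_k(g_j\rho+\eta)}{\det T_k(g_j+\eta)} .$$
Proposition 3.2(b) gives
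$$\liminf_{d\to\infty}\frac{A_{j,k}}{N_k}\ge\int\log\frac{g_j\rho+\eta}{g_j+\eta}\,d\lambda_K .$$
The right side tends to $\int\log\rho\,d\lambda_K$ as $\eta\downarrow0$, because $g_j>0$ almost everywhere for $\lambda_K$.

Apply this to the values of $\theta$ in a finite grid, and use monotonicity for the other values of $k$. Between consecutive grid points $N_k$ changes by $O(d^n)$ times the mesh. Letting the mesh tend to zero, we obtain
$$A_{j,k}\ge N_k\int\log\rho\,d\lambda_K-o(d^n)\qquad\text{uniformly in }k\le d_j-r .$$
By (7) and (8) at order $d-r$,
$$F_{d-r}(\varphi_d^\rho)\le F_{d-r}(\varphi_d)-w_{d-r}\int\log\rho\,d\lambda_K+o(d^n),$$
where $\varphi_d$ is restricted to $P_{2(d-r)}$ on the right.

Finally, (16) gives
$$F_{d-r}(\varphi_d)-F_d(\varphi_d)=\sum_j\sum_{k\le d_j-r}\Big(\omega\big(\tfrac k{d-r}\big)-\omega\big(\tfrac kd\big)\Big)\delta_{j,k}(\varphi_d)-\sum_j\sum_{d_j-r<k\le d_j}\omega\big(\tfrac kd\big)\delta_{j,k}(\varphi_d).$$
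The first term is $o(d^n)$, because its coefficients are $O(1/d)$ and the sequence is regular. The second term, with its sign, is at most $o(d^n)$ by Lemma 3.1(a), because it has a bounded number of summands. ■

**Lemma 4.2** *Let $s,s'$ be polynomials positive on $K$, and let $\varepsilon>0$. There is an integer $r\ge0$ such that, as $d\to\infty$,*
$$\beta_{d-r}(s')\le\beta_d(s)+w_d\Big(\int\log\frac{s'}{s}\,d\lambda_K+\varepsilon\Big)+o(d^n). \tag{20}$$

*Proof.* By the Weierstrass theorem, there is $\rho$ of the above form with $e^{-\varepsilon}s/s'<\rho<s/s'$ on $K$. Let $\varphi_d$ be as in Lemma 3.2. For large $d$, Putinar's theorem gives $\varphi_d^\rho(s')\le\varphi_d(s)$. Thus
$$\beta_{d-r}(s')\le F_{d-r}(\varphi_d^\rho)+w_{d-r}\log\varphi_d(s).$$
Now apply Lemma 4.1, using the boundedness of $\log\varphi_d(s)$ and the identity $\beta_d(s)=F_d(\varphi_d)+w_d\log\varphi_d(s)$. ■

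### 4.2 Convergence of the barriers

**Lemma 4.3** *There is a set $\mathcal D\subset\mathbb N$ of natural density one, depending only on the $g_j$ and $\omega$, such that for every fixed $r\in\mathbb Z$,*
$$\beta_{d+r}(1)-\beta_d(1)=o(d^n)\qquad(d\to\infty,\ d\in\mathcal D). \tag{21}$$
*One may take $\mathcal D=\mathbb N$ if, for all large $d$, the center $\varphi_{d,1}$ extends to a functional that is nonnegative on $Q_{d+1}$.*

*Proof.* Put $\gamma_d=d^{-n}(\beta_d(1)-\beta_{d-1}(1))$ for large $d$, and $\gamma_d=0$ for the other integers. Lemma 4.1 with $\rho=1$, $r=1$ and $\varphi_d=\varphi_{d,1}$ shows that the negative part of $\gamma_d$ tends to zero. By Lemma 3.2,
$$\sum_{d\le D}d^n\gamma_d=\beta_D(1)+O(1)=o(D^{n+1}).$$
It follows that $\sum_{d\le D}d^n|\gamma_d|=o(D^{n+1})$. Hence $\sum_{D/2<d\le D}|\gamma_d|=o(D)$, and dyadic summation gives $\sum_{d\le D}|\gamma_d|=o(D)$.

The bounded nonnegative sequence
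$$d\longmapsto\sum_{i\in\mathbb Z}2^{-|i|}\min\{1,|\gamma_{d+i}|\}$$
therefore has Cesàro means tending to zero. By the Koopman–von Neumann lemma, such a sequence tends to zero along a set $\mathcal D$ of density one. This gives (21).

Now suppose that $\tilde\varphi$ is an extension of $\varphi_{d,1}$ as in the last assertion. Put
$$\varphi'=(1-1/d)\tilde\varphi+\nu_{d+1}/d\in\mathcal F_{d+1}.$$
By (6) and Lemma 3.1(b),
$$\delta_{j,k}(\varphi')\le\delta_{j,k}(\varphi_{d,1})+O(d^{n-2})\quad(k\le d_j),$$
$$\delta_{j,d_j+1}(\varphi')\le\delta_{j,d_j+1}(\nu_{d+1})+O(d^{n-1}\log d)\le o(d^n).$$
The weights at orders $d$ and $d+1$ differ by $O(1/d)$, and $(\varphi_{d,1})$ is regular. So
$$\beta_{d+1}(1)\le F_{d+1}(\varphi')\le\beta_d(1)+o(d^n),$$
and $\gamma_d\to0$ along all integers. ■

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal D$ be the set of density one from Lemma 4.3. For every polynomial $s$ positive on $K$ and every polynomial $q$,*
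$$\psi_d(s)\to\int\log s\,d\lambda_K,\qquad\varphi_{d,s}(q)\to\int\frac qs\,d\lambda_K\qquad(d\to\infty,\ d\in\mathcal D).$$
*In particular, the weighted analytic centers $\varphi_{d,1}$ converge in moments to $\lambda_K$ along $\mathcal D$.*

*Proof.* All limits are taken along $\mathcal D$. Inequality (20) with $s'=1$, together with (21), gives
$$\liminf\psi_d(s)\ge\int\log s\,d\lambda_K-\varepsilon .$$
Next apply (20) at order $d+r$, with the pair $(1,s)$ in place of $(s,s')$. Together with (21), this gives
$$\limsup\psi_d(s)\le\int\log s\,d\lambda_K+\varepsilon .$$
Since $\varepsilon$ is arbitrary, the first limit follows.

For small $\varepsilon>0$, the polynomial $s+\varepsilon q$ is positive on $K$. By (10), for large $d$,
$$\psi_d(s+\varepsilon q)-\psi_d(s)\le\log\big(1+\varepsilon\varphi_{d,s}(q)\big)\le\varepsilon\varphi_{d,s}(q).$$
Letting $d\to\infty$ and then $\varepsilon\downarrow0$, we get $\liminf\varphi_{d,s}(q)\ge\int q/s\,d\lambda_K$. The same inequality for $-q$ completes the proof. ■

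For $\omega\equiv1$ and the unit ball described by $g_1=1-|x|^2$, each $\varphi_{d,1}$ is integration against $\lambda_K$ [16]. In that case Lemma 4.3 applies with $\mathcal D=\mathbb N$. In general the numbers $\varphi_{d,1}(q)$ are bounded by (5), so their Cesàro means over all orders converge to $\int q\,d\lambda_K$.

### 4.3 Convergence of the paths

**Theorem 4.2** *Let Assumptions 2.1–2.3 hold and let $t>0$. Then system (4) has a solution $(\nu,y)$ with $\nu$ a probability measure on $K$, and $y=y(t)$ is the same for all solutions. Write $s(t)$ for the corresponding slack.*

*If $t_d\to t$, then, as $d\to\infty$ in $\mathcal D$:*

*(a) $y_d(t_d)\to y(t)$;*

*(b) every cluster point of $\varphi_d(t_d)$ for convergence in moments is a measure $\nu$ solving (4), and thus equals $t\lambda_K/s(t)$ plus a nonnegative measure on the zeros of $s(t)$;*

*(c) $\varphi_d(t_d)$ converges in moments if (4) determines $\nu$ uniquely, in particular if $s(t)$ is positive on $K$.*

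*Proof.* Write $\varphi_d,y_d,s_d$ for the path variables and the slack at $t_d$. By (5), $|\varphi_d(x^\gamma)|\le R^{|\gamma|}$. We have $s_d\ge0$ on $K$ and $\varphi_d(s_d)=t_d$, so
$$\int|s_d|\,d\nu^0=\int f\,d\nu^0-\varphi_d(f)+t_d$$
is bounded. The left side defines a norm on the span of $f,a_1,\dots,a_m$. By Assumption 2.3, $y_d$ is therefore bounded.

Every sequence in $\mathcal D$ tending to infinity thus has a subsequence along which $y_d\to y$, $s_d\to s$, and all moments of $\varphi_d$ converge. By Putinar's theorem, the limit functional is nonnegative on polynomials positive on $K$. The theorems of Weierstrass and Riesz represent it by a probability measure $\nu$ on $K$. This measure is feasible for (M). Moreover $s\ge0$ on $K$ and $\int s\,d\nu=t$.

Let $q$ be a polynomial positive on $K$, and put $u=s+\varepsilon q$ with $\varepsilon>0$. Adding (10) to the inequality with its arguments exchanged gives
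$$\varphi_{d,s_d}(u)\,\varphi_{d,u}(s_d)\ge1 .$$
We pass to the limit, using Proposition 2.1(b) in the first factor and Theorem 4.1 in the second:
$$\Big(1+\frac\varepsilon t\int q\,d\nu\Big)\Big(1-\varepsilon\int\frac q{s+\varepsilon q}\,d\lambda_K\Big)\ge1 .$$
Consequently
$$t\int\frac{q}{s+\varepsilon q}\,d\lambda_K\le\int q\,d\nu .$$
Let $\varepsilon\downarrow0$. Monotone convergence shows that $\lambda_K/s$ is a finite measure, and polynomial approximation then gives $\nu\ge t\lambda_K/s$. Thus $s\nu\ge t\lambda_K$. Both sides have mass $t$, so they are equal, and $(\nu,y)$ solves (4).

It remains to prove uniqueness of $y$. Let $(\nu,y)$ and $(\nu',y')$ be solutions with slacks $s$ and $s'$. Feasibility gives $\int(s-s')\,d(\nu-\nu')=0$. Hence
$$2t=\int s'\,d\nu+\int s\,d\nu'\ge t\int\Big(\frac{s'}s+\frac s{s'}\Big)d\lambda_K .$$
This forces $s=s'$ almost everywhere for $\lambda_K$. By Proposition 2.2(d), the two polynomials coincide, and so $y=y'$. Assertions (a)–(c) now follow from the subsequence argument. ■

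### 4.4 Analyticity of the limit path

We specialize to the minimization of a nonconstant polynomial $f$ over $K$, so that $m=1$ and $y$ is a lower bound for $f$. Put
$$f^*=\min_Kf,\qquad t_c=\Big(\int\frac{d\lambda_K}{f-f^*}\Big)^{-1}\in[0,\infty).$$

**Proposition 4.1** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For $t>t_c$, the solution of (4) is unique. It is given by $y(t)<f^*$ and*
$$t\int\frac{d\lambda_K}{f-y(t)}=1,\qquad\nu=\frac{t\,\lambda_K}{f-y(t)} .$$
*The function $y(t)$ and the moments of $\nu$ are analytic on $(t_c,\infty)$.*

*(b) For $0<t\le t_c$ we have $y(t)=f^*$, and the solutions are*
$$\nu=\frac{t\,\lambda_K}{f-f^*}+\Big(1-\frac t{t_c}\Big)\nu^*,$$
*where $\nu^*$ is a probability measure on the global minimizers. If $t_c>0$, then $y$ is not analytic at $t_c$. If in addition the minimizer is unique, the limit path is affine on $(0,t_c]$ and so extends analytically to $t=0$.*

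*(c) Suppose that $f$ has a unique minimizer $x^*$ on $K$, that $x^*$ is interior, and that $\nabla^2f(x^*)\succ0$. Then $t_c>0$ if and only if $n\ge3$. As $t\downarrow0$,*
$$f^*-y(t)=\Theta(t^2)\ \text{ if }n=1,\qquad f^*-y(t)=e^{-\Theta(1/t)}\ \text{ if }n=2 .$$
*In particular, for $n=2$ the limit path is not analytic at $t=0$.*

*Proof.* The function $I(y)=\int(f-y)^{-1}d\lambda_K$ is analytic with positive derivative on $(-\infty,f^*)$. It increases from $0$ to $1/t_c$, where $1/0=\infty$.

If $y<f^*$, then (4) is equivalent to $\nu=t\lambda_K/(f-y)$ and $tI(y)=1$. This is solvable exactly when $t>t_c$. The analytic inverse function theorem and the uniqueness of $y(t)$ give (a).

For $t\le t_c$ we must have $y=f^*$. Then (4) fixes $\nu$ away from the minimizers, and the remaining mass is $1-t/t_c$. The function $y$ is constant to the left of $t_c$ and strictly decreasing to the right. This proves (b).

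In (c), $f-f^*$ lies between two positive multiples of $|x-x^*|^2$ on $K$. By Proposition 2.2(d), as $z\downarrow0$,
$$I(f^*-z)=\Theta\Big(\int_0^1\frac{r^{n-1}\,dr}{r^2+z}\Big).$$
This is $\Theta(z^{-1/2})$ for $n=1$, $\Theta(\log(1/z))$ for $n=2$, and $\Theta(1)$ for $n\ge3$. The criterion for $t_c>0$ follows, and the two rates follow from $I(y(t))=1/t$. For $n=2$, the positive function $f^*-y(t)$ vanishes to infinite order at $0$, so it is not analytic there. ■

## 5 Conclusion

Under the stated assumptions, and outside a set of orders of density zero, the moment hierarchy selects a canonical barrier for the infinite problem: the logarithmic integral against the equilibrium measure. For a unique, interior and nondegenerate minimizer in dimension $n\ge3$, the lower bounds $y_d(t)$ converge along $\mathcal D$ to the global minimum at every fixed gap $0<t\le t_c$. In that case the gap need not be driven to zero to recover the minimum in the limit.

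We have not shown that $\mathcal D=\mathbb N$ for every description of $K$, and the proof gives no rate of convergence. By the proof of Lemma 4.3, convergence along all orders would follow from the single estimate $\beta_{d+1}(1)\le\beta_d(1)+o(d^n)$. The square root paths with nonscalar weights and the Cholesky paths with nondiagonal weights, both studied in [24], are not covered, since our argument uses the barrier (7).
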